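# Minimax Rates for Surrogate Resilience under Unmeasured Confounding in a Functional-Class Meta-Analytic Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment that improves a surrogate marker may still worsen the primary outcome. The probability of this "surrogate paradox" in a new study is called the resilience probability. The functional-class approach estimates it from $K$ completed studies by treating their surrogate–outcome curves as Gaussian and unrelated to their surrogate distributions. Unmeasured confounding, a classical cause of the paradox, can break the second assumption. In this paper, we allow such confounding together with non-Gaussian curves. We assume that outcomes have bounded range within studies, that causal curves are bounded, that direct effects have a distribution of smoothness $\beta>1$, and that causal curves and direct effects are independent of the surrogate distributions.

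For infinitely large studies and a functional class of dimension $D$, we show that the minimax error is $K^{-(D+2\beta)/(4D+4\beta-2)}$ up to logarithms. For every infinite-dimensional class satisfying a standard complexity bound, it is $K^{-1/4+o(1)}$. These rates persist under overlap and any fixed positive bound on the confounding, whereas overlap and no confounding give $K^{-1/2}$. With $n$ patients per arm and a large new study, our estimator has error of order at most $K^{-1/4}+\{n\min(n,\log K)\}^{-\beta/2}$, and the second term cannot be improved.

**Keywords:** causal inference, meta-analysis, minimax rate, random coefficients, surrogate paradox, unmeasured confounding

## 1 Introduction

Surrogate markers allow a treatment to be evaluated before its effect on the primary outcome is known. The price is the risk of the surrogate paradox, in which the marker improves while patients are harmed. Antiarrhythmic drugs that suppressed arrhythmia but raised mortality are the standard example (Fleming and DeMets, 1996). One mechanism behind the paradox is an unmeasured common cause of the marker and the outcome, which can make the marker look favorable even when raising it does harm (Chen et al., 2007; VanderWeele, 2013).

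Several methods quantify this risk. Elliott et al. (2015) use a normal model for trial-level effects. Hsiao et al. (2025) introduced the resilience probability, which treats the conditional mean of the outcome given the surrogate as a random curve. Hsiao and Parast (2026) estimate the distribution of that curve from $K$ completed studies with a Gaussian process. They point out two limitations: the curves may not be Gaussian, and they may vary jointly with the surrogate values. Confounding produces just this joint variation, because the bias in a study's curve is tied to that study's own surrogate distribution.

The closest work on confounded surrogates uses completed experiments as instruments (Bibaut et al., 2024; van der Laan et al., 2025). There, one structural function is shared by all experiments, so the between-study variation that defines the resilience probability is absent. Stijven and Gilbert (2025) evaluate surrogates nonparametrically across trials, but their prediction intervals rest on a normal approximation. Random coefficient regression does allow unrestricted heterogeneity. Its rate theory mainly concerns the coefficient density, with finite-dimensional regressors that are observed exactly and satisfy support conditions (Hoderlein et al., 2010; Holzmann and Meister, 2020).

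We therefore ask: *when every study has its own causal curve and every study may be confounded, how many studies, and how large, are needed to learn the probability of the paradox?* We answer this for bounded causal curves and smoothly distributed direct effects that are independent of the surrogate distributions, with outcomes of bounded range. For infinitely large studies with overlapping surrogate distributions, accuracy $\epsilon$ takes on the order of $\epsilon^{-2}$ studies when there is no confounding. If any fixed amount of confounding is allowed, it takes $\epsilon^{-4+o(1)}$ studies in the worst case, for every infinite-dimensional class satisfying our complexity bound. In this sense confounding squares the number of studies required. We also find the exponent in every finite dimension and, for infinite-dimensional classes, the dependence on study size.

Several tools come from earlier work. Dimension-free regression over mixtures of sinusoids is due to Barron (1993, 1994), and exponents approaching $1/4$ are known for shallow neural networks (Parhi and Nowak, 2023). Those results concern observed regressors and responses. Here both are latent, and a lower bound must also account for everything else that a study reveals. We use the within-study splitting of Bibaut et al. (2024) and the Poisson estimator of an exponential (see Beskos et al., 2006). The resolution $\{n\min(n,\log K)\}^{-1/2}$ is known for binomial mixtures without regressors (Tian et al., 2017; Vinayak et al., 2019; Lin et al., 2026).

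## 2 Methods

### 2.1 Notation and Meta-Analytic Setting

Let $g\in\{0,1\}$ index the randomized arms, and let $S_k^{(g)}$ and $Y_k^{(g)}$ be the potential surrogate and outcome in study $k$. Larger outcomes are better. The surrogate takes values in any standard Borel space, so it may be multivariate and may include baseline covariates. In studies $k=1,\dots,K$ we observe $(S_{igk},Y_{igk})$ for $n$ patients per arm. In Study $K+1$ we observe only the surrogate, for $m$ patients per arm.

Let $F_{kg}$ be the distribution of $S_k^{(g)}$, let $\nu_k=(F_{k0},F_{k1})$, and let $\Delta_k$ be the average treatment effect on $Y$ in study $k$. Our target is the resilience probability for a study with given surrogate distributions,
$$p(\nu)=P(\Delta_{K+1}<0\mid \nu_{K+1}=\nu).$$
We measure error by
$$\mathrm{Err}(\widehat p)=\big[E\{\widehat p-p(\nu_{K+1})\}^2\big]^{1/2},$$
and write $\|q\|_P^2=E\,q(\nu_{K+1})^2$.

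### 2.2 Proposed Method

#### 2.2.1 Functional Class and Confounding

Within study $k$, we write
$$Y_k^{(g)}=\alpha_k+g\delta_k+f_{kg}(S_k^{(g)})+U_k^{(g)}.$$
Here $f_k=(f_{k0},f_{k1})$ is the pair of causal curves and $\delta_k$ is a direct effect. The residual $U_k^{(g)}$ has mean zero within the study but may depend on $S_k^{(g)}$ in any way. The observed conditional mean is then
$$\mu_{kg}(s)=\alpha_k+g\delta_k+f_{kg}(s)+b_{kg}(s),\qquad \int b_{kg}\,dF_{kg}=0,$$
where the confounding bias $b_{kg}(s)$ is the within-study mean of $U_k^{(g)}$ given $S_k^{(g)}=s$. Any such pair of biases can arise from a single confounder: take $S_k^{(0)}$ and $S_k^{(1)}$ independent and use $b_{k0}(S_k^{(0)})+b_{k1}(S_k^{(1)})$.

Writing $\langle f,\nu\rangle=\int f_1\,dF_1-\int f_0\,dF_0$, we have
$$\Delta_k=\delta_k+\langle f_k,\nu_k\rangle. \tag{1}$$
The pair $f_k$ is a random element of a normed space $\mathcal F$, the functional class. Its distribution is unknown and need not be identified. We will assume that $(\delta_k,f_k)$ is independent of $\nu_k$, while the observed curves $\mu_{kg}$ may depend on $\nu_k$.

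#### 2.2.2 Parametrization and Estimation

For a complex measure $\Lambda$ on $\mathcal F$, define
$$q_\Lambda(\nu)=\mathrm{Re}\int e^{\mathrm i\langle f,\nu\rangle}\Lambda(df),\qquad 
\mathcal Q_V=\Big\{q_\Lambda:\int(1+\|f\|)^\beta\,|\Lambda|(df)\le V\Big\}.$$
We will show that $p\in\mathcal Q_V$. This suggests regressing $I(\Delta_k<0)$ on $\nu_k$ over $\mathcal Q_V$. Since neither is observed, we build a nearly unbiased estimate of the least squares criterion.

Let $\kappa$ be a smooth even function with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$\chi(u)=\int_u^\infty\Big\{\frac1{2\pi}\int\kappa(t)e^{-\mathrm ity}dt\Big\}dy,\qquad \chi_J(u)=\chi(Ju).$$
Then $\chi_J$ is a smoothed version of $I(u<0)$. Set
$$n'=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad \lambda=\frac{n'}8,\qquad \theta=\frac{\min(\beta-1,1/2)}{256\beta},\qquad J^2=\theta\lambda\min(\lambda,\log K).$$

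In each completed study, pair the $i$th treated patient with the $i$th control and define
$$x_{ki}(f)=f_1(S_{i1k})-f_0(S_{i0k}),\qquad Z_{ki}=Y_{i1k}-Y_{i0k}.$$
Divide the pairs into two blocks of size $n'$ and one further pair, whose outcome difference is $Z_{k0}$. Primes on $x$ and $Z$ refer to the second block. Draw independent Poisson$(\lambda)$ variables $N_k$ and $N_k'$. If both are at most $n'$, compute
$$T_k(f)=\prod_{i\le N_k}\Big(1+\frac{\mathrm i\,x_{ki}(f)}\lambda\Big),\qquad 
T'_k(f)=\prod_{i\le N'_k}\Big(1+\frac{\mathrm i\,x'_{ki}(f)}\lambda\Big),$$
$$W_k=\Big[\prod_{i\le N'_k}\Big(1+\frac{Z'_{ki}-Z_{k0}}\lambda\,\frac{d}{du}\Big)\chi_J(u)\Big]_{u=Z_{k0}},$$
$$\ell_k(\Lambda)=\Big(\mathrm{Re}\int T_k\,d\Lambda\Big)\Big(\mathrm{Re}\int T'_k\,d\Lambda-2W_k\Big).$$
Otherwise set $\ell_k=0$. No patient's outcome is ever multiplied by a function of the same patient's surrogate, which is why confounding does not bias the criterion.

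#### 2.2.3 Resilience Probability

Let $\widehat\Lambda$ minimize $K^{-1}\sum_k\ell_k(\Lambda)$, to within $1/K$, over measures that satisfy the constraint in $\mathcal Q_V$ and are supported on $\{\|f\|\le J\}$. For measurability, we restrict to finitely supported measures with rational weights on a countable dense set. With $\widehat\nu$ denoting the empirical surrogate distributions in Study $K+1$, our estimate is
$$\widehat p=q_{\widehat\Lambda}(\widehat\nu),\quad\text{truncated to }[0,1].$$
If $\lambda<1/\theta$, we set $\widehat p=1/2$. The constants are chosen for ease of proof.

## 3 Properties and Inference

### 3.1 Finite-Sample Properties

We first state our assumptions and then bound the error of $\widehat p$. Throughout, $K\ge3$.

**Assumption 1 (Sampling).** The $K+1$ studies are independent and identically distributed. Given a study, its patients are independent, and identically distributed within each arm. In each arm of each study, the outcome lies in an interval of length one, whose location may vary.

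**Assumption 2 (Functional Class).** $\mathcal F$ is a separable normed space of pairs of measurable functions with $\sup_s|f_g(s)|\le\|f\|$. There is $A<\infty$ such that, for $g=0,1$, all finite sequences of points $s_i$ and numbers $a_i$, and independent random signs $\varepsilon_i$,
$$E\sup_{\|f\|\le1}\sum_i\varepsilon_ia_if_g(s_i)\le A\Big(\sum_ia_i^2\Big)^{1/2}.$$

**Assumption 3 (Transport).** $(\delta_k,f_k)$ is independent of $\nu_k$, and $\|f_k\|\le1$.

**Assumption 4 (Smooth Direct Effect).** For some $\beta>1$ and $L<\infty$, the function $\varphi(t\mid f)=E(e^{\mathrm it\delta_k}\mid f_k=f)$ satisfies
$$E\int(1+|t|)^{\beta-1}|\varphi(t\mid f_k)|\,dt\le L.$$

The unit bounds fix the scale of $Y$. By the Cauchy–Schwarz inequality, Assumption 2 holds for finite-dimensional spaces of bounded functions and for separable reproducing kernel Hilbert spaces with kernel bounded by one. By Doob's inequality, it also holds for absolutely continuous curves of a scalar surrogate, normed by their supremum plus total variation.

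Assumption 3 is a functional version of the independence condition used with many invalid instruments (Kolesár et al., 2015). Assumption 4 holds for every $\beta$, with $L$ depending on $\beta$, if $\delta_k$ has a nondegenerate independent normal component. Together, Assumptions 3 and 4 imply that
$$\int(1+|t|)^{\beta-1}\,|E(e^{\mathrm it\Delta_k}\mid\nu_k)|\,dt\le L\quad\text{almost surely}. \tag{2}$$
Let $h_{K,n}=\{n\min(n,\log K)\}^{-1/2}$.

**Theorem 1 (Error of $\widehat p$).** *Suppose Assumptions 1 and 2 hold, and that (2) holds with $\beta>1$. Then*
$$\mathrm{Err}(\widehat p)\le\inf_{q\in\mathcal Q_V}\|q-p\|_P+C\big(K^{-1/4}+h_{K,n}^\beta+m^{-1/2}\big),$$
*where $C$ depends only on $(A,\beta,L,V)$. Under Assumptions 1–4, the infimum is zero whenever $V\ge V_0(\beta,L)$.*

The proof is in Appendix A. It writes $p$ as a mixture of sinusoids, computes the moments of the Poisson statistics, and controls the criterion on each dyadic range of frequencies. No overlap or instrument strength condition is needed. If Assumption 3 fails but (2) holds, $\widehat p$ still competes with the best member of $\mathcal Q_V$.

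Theorem 1 also bounds harmful approvals. Suppose that a treatment is approved when $\widehat p\le\tau$. The data are independent of $\Delta_{K+1}$ given $\nu_{K+1}$, so the Cauchy–Schwarz inequality gives
$$P(\Delta_{K+1}<0\mid\text{approved})\le\tau+\frac{\mathrm{Err}(\widehat p)}{P(\text{approved})^{1/2}}.$$

### 3.2 Minimax Properties

To isolate the information in the completed studies, we now take $\nu_{K+1}$ to be known. We allow $n=\infty$, meaning that the joint distribution of $(S,Y)$ is known in each arm of each completed study, and set $h_{K,\infty}=0$.

Let $R(K,n)$ be the infimum, over all possibly randomized estimators, of the worst-case error under Assumptions 1–4 with $(\mathcal F,\beta,L)$ fixed. Let $R_\gamma(K,n)$ be the same quantity under two further restrictions:

- **Overlap:** every $F_{kg}$ has a density between $1/2$ and $2$ with respect to one common distribution.
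- **Bounded confounding:** $|b_{kg}|\le\gamma$.

Let $D$ be the dimension of $\mathcal F$ modulo pairs of constant functions, and put
$$\rho_D=\frac{D+2\beta}{4D+4\beta-2}.$$
Below, $L_0(\beta)$ is a constant defined in Appendix B. The positive constants $c$ and $C$ do not depend on $K$ or $n$, but may depend on $\mathcal F,\beta,L,\gamma$ and $\epsilon$.

**Theorem 2 (Number of Studies).** *Let $\mathcal F$ satisfy Assumption 2, and let $\beta>1$ and $L\ge L_0(\beta)$.*

*(a) With overlap and no confounding, $cK^{-1/2}\le R_0(K,\infty)\le\frac12K^{-1/2}$.*

*(b) If $1\le D<\infty$, then for every $\gamma>0$,*
$$cK^{-\rho_D}\le R_\gamma(K,\infty)\le R(K,\infty)\le CK^{-\rho_D}(\log K)^{(D+3)/2}.$$

**Theorem 3 (Infinite-Dimensional Classes).** *Let $\mathcal F$ satisfy Assumption 2 with $D=\infty$, and let $\beta>1$ and $L\ge L_0(\beta)$. For every $\gamma>0$, $\epsilon>0$ and $1\le n\le\infty$,*
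$$c\big(K^{-1/4-\epsilon}+h_{K,n}^\beta\big)\le R_\gamma(K,n)\le R(K,n)\le C\big(K^{-1/4}+h_{K,n}^\beta\big).$$

The proofs are in Appendix B. The idea is that a large unconfounded study reveals its whole causal curve, whereas a confounded study may reveal only the single linear functional (1). The lower bound hides many small perturbations in the distribution of the curves, each visible mainly to studies with one particular value of $\nu$.

Since $\rho_1=1/2$, confounding costs at most logarithms when the curves are straight lines with one random slope shared by both arms. Every class with $D\ge2$ pays a polynomial price. For a separate cubic in each arm, as in Hsiao et al. (2025), on a bounded surrogate range, $D=6$ and $\beta=2$ gives the exponent $1/3$. In infinite dimensions the exponent is $1/4$, however smooth the curves are.

Individual studies can remain comparatively small. For large $K$, the rate $K^{-1/4}$ is attained with $n$ of order $K^{1/(2\beta)}/\log K$. Appendix B shows that the term $h_{K,n}^\beta$ is unavoidable even without confounding.

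## 4 Illustrative Example

Let $S$ and $Y$ be binary. The probability that $S=1$ is $\pi_{k0}=0.1$ under control and $\pi_{k1}=0.1+x_k$ under treatment. The surrogate effect $x_k$ equals $0.1$ with probability $0.95$ and $0.7$ otherwise. Let $f_{kg}(s)=-s/10$, so that raising the marker is harmful. Let $\delta_k$ have a smooth density on $[0.03,0.05]$, independently of $x_k$. With $\alpha_k=0.51$ and $b_{kg}(s)=0.6(s-\pi_{kg})$,
$$\Delta_k=\delta_k-x_k/10,\qquad \mu_{kg}(s)=\tfrac12+g\Delta_k+\tfrac12(s-\pi_{kg}).$$
Every arm shows a strong positive association, and 95% of treatments improve both the marker and the outcome.

Now consider a new treatment with surrogate effect $0.7$. It is certainly harmful, so $p=1$. Applying the observed curves of study $k$ to the new surrogate distributions gives the effect $\Delta_k+(0.7-x_k)/2$, which is negative with probability only $0.05$. Transporting observed curves thus reports $0.05$ even when their distribution is known exactly. Assumptions 1–4 hold in this example, so $\widehat p$ is consistent as $K,n,m\to\infty$.

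## 5 Discussion

We have shown that, under Assumptions 1–4, the resilience probability can be learned without Gaussian curves and despite unmeasured confounding. The minimax exponent for large studies depends on the functional class only through its dimension. No fixed positive bound on the confounding improves that exponent.

These results have limitations. Assumption 3 is substantive, although some such restriction is needed: if direct effects may depend on $\nu$ arbitrarily, then so may $p$. Assumption 4 excludes a direct effect that is identically zero. Our boundedness conditions exclude exactly Gaussian curves and errors, so the model of Hsiao and Parast (2026) is not literally a submodel. The error is averaged over new studies from the same population and gives no guarantee for extrapolation beyond it.

The upper and lower bounds differ by logarithms in Theorem 2(b) and by an arbitrarily small power in Theorem 3. They describe rates and do not supply numerical sample sizes. Finally, the estimator requires $\beta$ and $V$, and we do not give an efficient algorithm for its generally nonconvex criterion. Adaptation and computation remain open.

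## Appendix A

*Proof of Theorem 1.* We write $\widetilde u(t)=\int e^{\mathrm ity}u(y)\,dy$ and drop the index $k$ where possible. If $\lambda<1/\theta$, then $h_{K,n}\ge1/n$ is bounded below and the error bound is trivial. In Steps 2–5 we therefore assume $\lambda\ge1/\theta$, so that
$$1\le\sqrt{\theta\lambda}\le J\le\lambda,\qquad J^{-1}\le Ch_{K,n}.$$

*Step 1: Representation of $p$.* This is the only step that uses Assumptions 3 and 4. By (1), independence and Fourier inversion,
$$p(\nu)=P(\delta<0)+\frac1{2\pi}E\int\varphi(t\mid f)\,\frac{1-e^{\mathrm it\langle f,\nu\rangle}}{\mathrm it}\,dt.$$
For $|t|>1$, the fraction is a combination of the exponentials indexed by $0$ and $tf$. Its cost in the constraint defining $\mathcal Q_V$ is at most
$$\frac{1+(1+|t|)^\beta}{|t|}\le4(1+|t|)^{\beta-1}.$$

For $|t|\le1$, note that $u=\langle f,\nu\rangle\in[-2,2]$, where $\kappa(u/2)=1$. The functions $\kappa(u/2)(1-e^{\mathrm itu})/(\mathrm it)$ have a common compact support, and their derivatives of each order are bounded uniformly in $t$. Each therefore equals $\int e^{\mathrm i\tau u}a_t(\tau)\,d\tau$ with $\int(1+|\tau|)^\beta|a_t(\tau)|\,d\tau\le C_\beta$. This is a mixture of the exponentials indexed by $\tau f$. Integrating both costs against $|\varphi|$ shows that $p\in\mathcal Q_{V_0}$ with $V_0=1+C_\beta L$.

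*Step 2: Smoothing bias.* Let $p_J(\nu)=E\{\chi_J(\Delta)\mid\nu\}$. The integrable function $I(u<0)-\chi_J(u)$ has a Fourier transform of modulus $\{1-\kappa(t/J)\}/|t|$. Hence (2) gives
$$|p-p_J|\le LJ^{-\beta}. \tag{A.1}$$
Restricting $\Lambda$ to $\{\|f\|\le J\}$ changes any $q_\Lambda\in\mathcal Q_V$ by at most $VJ^{-\beta}$. Condition (2) also shows that $\Delta$ has a conditional density bounded by $L$.

*Step 3: Moments of the Poisson statistics.* For this step, extend both blocks to infinite samples, so that $T,T'$ and $W$ are defined for all $N,N'$. For bounded independent and identically distributed $\xi_i$,
$$E\prod_{i\le N}(1+\xi_i)=\exp(\lambda E\xi_1).$$
Thus, given the study and for $\|f\|\le J$,
$$E\,T(f)=e^{\mathrm i\langle f,\nu\rangle},\qquad E|T(f)|^2\le e^{4J^2/\lambda},$$
and likewise for $T'$.

Now condition also on $Z_0$, and put $y_i=Z_i'-Z_0$ and $v=Ey_1^2\le4$. Then
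$$E\prod_{i\le N'}\Big(1+\frac{ay_i}\lambda\Big)\Big(1+\frac{by_i}\lambda\Big)=\exp\Big\{(a+b)(\Delta-Z_0)+\frac{abv}\lambda\Big\}.$$
Expand in powers of $a$ and $b$, and replace $a^rb^s$ by $\chi_J^{(r)}(Z_0)\chi_J^{(s)}(Z_0)$. All series converge absolutely because $|\chi_J^{(r)}|\le C(2J)^r$. This, and the same calculation with a single factor, give the conditional moments
$$EW=\chi_J(\Delta),\qquad EW^2=\sum_{r\ge0}\frac{(v/\lambda)^r}{r!}\chi_J^{(r)}(\Delta)^2\le Ce^{16J^2/\lambda}.$$
For $r\ge1$, Plancherel's identity gives $\int(\chi_J^{(r)})^2\le C(2J)^{2r}/J$. Averaging over the bounded density of $\Delta$ yields the sharper unconditional bound
$$EW^2\le C\big(1+\lambda^{-1/2}e^{16J^2/\lambda}\big). \tag{A.2}$$

The blocks are independent given the study. The untruncated loss therefore has mean $\|q_\Lambda-p_J\|_P^2-\|p_J\|_P^2$ and second moment at most $Ce^{20J^2/\lambda}$. We have $P(N>8\lambda)\le e^{-8\lambda}$ and $J^2\le\lambda^2/10$. By the Cauchy–Schwarz inequality, the actual loss satisfies
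$$\big|E\ell(\Lambda)-\|q_\Lambda-p_J\|_P^2+\|p_J\|_P^2\big|\le Ce^{-3\lambda}\le CJ^{-2\beta}. \tag{A.3}$$

*Step 4: Uniform convergence.* We use the vector contraction inequality of Maurer (2016). If real functions $\psi_k$ and Euclidean vector functions $\phi_k$ on a countable set satisfy $|\psi_k(z)-\psi_k(z')|\le|\phi_k(z)-\phi_k(z')|$, then
$$E\sup_z\sum_k\varepsilon_k\psi_k(z)\le\sqrt2\,E\sup_z\sum_{k,i}\varepsilon_{ki}\phi_{ki}(z).$$

For $0\le l\le\lceil\log_2J\rceil$, let $J_l=\min(2^l,J)$ and $H_l=\exp(16J_l^2/\lambda)$. Suppose $N\le8\lambda$. On the cube $[-2J_l,2J_l]^N$, the product $\prod_i(1+\mathrm ix_i/\lambda)$ is bounded in modulus by $H_l$, and each partial derivative by $H_l/\lambda$. It is therefore Lipschitz with constant $H_l\sqrt{8/\lambda}$.

Let $t_k$ be the real or imaginary part of $T_k$, and let $t_k'$ be either part of $T'_k$. Set both to zero if $\max(N_k,N_k')>n'$. Write $\mathbb G$ for the average over studies minus its expectation. Symmetrize, and apply the contraction inequality conditionally on the data with
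$$\phi_k(f)=|W_k|H_l\sqrt{8/\lambda}\,\{x_{ki}(f)\}_{i\le N_k}$$
for the untruncated studies. Each such study contributes at most $8\lambda$ coordinates, so Assumption 2 gives
$$E\sup_{\|f\|\le J_l}|\mathbb G\{t(f)W\}|\le CJ_lH_l\,(EW^2)^{1/2}K^{-1/2}.$$
The absolute value is handled by subtracting the term at $f=0$, which obeys the same bound.

Next take $\phi_k(f,f')$ to be $4H_lH_j\lambda^{-1/2}$ times the concatenation of $\{x_{ki}(f)\}$ and $\{x'_{ki}(f')\}$. The same argument gives
$$E\sup_{\|f\|\le J_l,\ \|f'\|\le J_j}|\mathbb G\{t(f)t'(f')\}|\le CJ_lJ_jH_lH_jK^{-1/2}.$$

Every admissible $|\Lambda|$ has mass at most $C2^{-\beta l}$ on the shell $2^{l-1}<\|f\|\le2^l$, and at most $V$ on the unit ball. Summing over shells,
$$E\sup_\Lambda|\mathbb G\ell(\Lambda)|\le CK^{-1/2}(\Gamma^2+EW^2),\qquad \Gamma=\sum_l2^{-(\beta-1)l}H_l.$$
Splitting this sum at $2^l=\sqrt\lambda$ shows that $\Gamma\le C(1+\lambda^{-(\beta-1)/2}e^{16J^2/\lambda})$. Put $a_0=\min(\beta-1,1/2)$, so that $32\theta=a_0/(8\beta)$. Using (A.2) and $J^2/\lambda\le\theta\log K$,
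$$E\sup_\Lambda|\mathbb G\ell(\Lambda)|\le CK^{-1/2}\big(1+\lambda^{-a_0}K^{a_0/(8\beta)}\big).$$
If $\lambda\ge K^{1/(8\beta)}$, this is at most $CK^{-1/2}$. Otherwise it is at most $CK^{-1/4}\le C\lambda^{-2\beta}\le CJ^{-2\beta}$. In both cases,
$$E\sup_\Lambda|\mathbb G\ell(\Lambda)|\le C(K^{-1/2}+J^{-2\beta}). \tag{A.4}$$

*Step 5: Error of $\widehat p$.* By (A.3), (A.4) and the definition of $\widehat\Lambda$,
$$E\|q_{\widehat\Lambda}-p_J\|_P^2\le\inf_\Lambda\|q_\Lambda-p_J\|_P^2+C(K^{-1/2}+J^{-2\beta}),$$
where the infimum is over admissible measures on $\{\|f\|\le J\}$. Take square roots and apply Step 2. This proves the theorem when $\nu_{K+1}$ is known.

Finally,
$$|q_{\widehat\Lambda}(\widehat\nu)-q_{\widehat\Lambda}(\nu_{K+1})|\le\int|\langle f,\widehat\nu\rangle-\langle f,\nu_{K+1}\rangle|\,|\widehat\Lambda|(df).$$
The new study is independent of $\widehat\Lambda$, so Minkowski's inequality bounds the root mean square of the right side by $V\sqrt{2/m}$. Truncating to $[0,1]$ cannot increase the error. $\square$

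## Appendix B

*Proof of Theorems 2 and 3.* Fix an infinitely differentiable density $\pi_0$ that is supported in $[-3/8,3/8]$ and is at least one on $[-1/4,1/4]$. Define
$$L_0(\beta)=1+\int(1+|t|)^{\beta-1}|\widetilde\pi_0(t)|\,dt.$$
Steps 1–3 show that $R_\gamma(K,\infty)\ge cK^{-\rho_D}$ for any finite $D\ge1$ not exceeding the dimension of the class. Step 4 gives the matching upper bound, Step 5 treats study size, and Step 6 assembles the results.

*Step 1: Studies that reveal one linear functional.* The common kernel of the functionals $f\mapsto f_g(s)-f_g(s')$ consists of the pairs of constants. We can therefore choose $D$ linearly independent such functionals $\mathcal L_1,\dots,\mathcal L_D$, and elements $e_j\in\mathcal F$ with $\mathcal L_i(e_j)=I(i=j)$.

Let $F^\circ$ be uniform on the finitely many points involved, and let $\nu^\circ=(F^\circ,F^\circ)$. For $x\in[0,1]^D$, move mass $c_1x_i$ between the two points defining $\mathcal L_i$, in the corresponding arm, to obtain $\nu_x$ with
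$$\langle f,\nu_x\rangle=\langle f,\nu^\circ\rangle+c_1\sum_ix_i\mathcal L_i(f).$$
Overlap holds if $c_1$ is small enough.

For $w\in[0,1]^D$, let $f_w=c_2\sum_jw_je_j$. Choose $c_2$ so small that $\|f_w\|\le\min(1,\gamma/2)$ and $a:=c_1c_2\le1/(16D)$. Writing $\delta=d-\langle f_w,\nu^\circ\rangle$, we have
$$\Delta=d+a\,w\cdot x,\qquad 0\le a\,w\cdot x\le1/16.$$
Given $w$, the characteristic functions of $d$ and $\delta$ have the same modulus. We will always have $|d|\le3/8$.

In arm $g$, let $Y$ be Bernoulli$(1/2+g\Delta)$ and independent of $S$. This is the model of Section 2.2.1 with
$$\alpha=\tfrac12-\int f_{w,0}\,dF_0,\qquad b_g=\int f_{w,g}\,dF_g-f_{w,g},$$
so that $|b_g|\le\gamma$. The entire observable distribution in a study is now a function of $(x,\Delta)$.

*Step 2: A family of curve distributions.* Let $w$ have a fixed infinitely differentiable density supported in $[0,1]^D$. Let $x$ be independent of $(d,w)$ and uniform on the $M=q^D$ points $j/q$, $j\in\{1,\dots,q\}^D$. Choose an infinitely differentiable $\zeta$ supported in $(-1,1)$ such that $\psi=\zeta^{(D+1)}$ has $\psi(0)=1$. For constants $B\ge16$, $c_3\le1$ and $q_0$, chosen below in this order, set
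$$q=\max\big(q_0,\lceil K^{1/(2D+2\beta-1)}\rceil\big),\qquad \omega=Bq,\qquad \eta=c_3\omega^{-\beta}M^{-1/2}.$$
For $\sigma\in\{-1,1\}^M$, give $d$ the conditional density $\pi_0(d)+\partial_dG_\sigma(d,w)$, where
$$G_\sigma(d,w)=\eta\sum_j\sigma_j\,\psi\{\omega(d+a\,w\cdot j/q)\}.$$
The perturbation integrates to zero and vanishes for $|d|>1/8$. We show that at least half of all $\sigma$ define a valid model, by drawing $\sigma$ uniformly.

First, a randomly signed sum of $M$ complex numbers of modulus one has expected modulus at most $\sqrt M$. Hence
$$E_{\sigma,w}\int(1+|t|)^{\beta-1}\big|\widetilde{\partial_dG_\sigma}(t,w)\big|\,dt
\le\eta\sqrt M\int(1+|t|)^\beta\,\frac{|\widetilde\psi(t/\omega)|}{\omega}\,dt\le Cc_3.$$
For small $c_3$, Markov's inequality gives the bound in Assumption 4, with constant $L_0$, for at least three quarters of the $\sigma$.

Second, at a fixed $(d,w)$, Hoeffding's inequality gives
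$$P_\sigma(|\partial_dG_\sigma|>1/2)\le2\exp(-c\,\omega^{2\beta-2}).$$
The Lipschitz constant of $\partial_dG_\sigma$ is at most a power of $q$. Since $\beta>1$, a union bound over a grid of polynomial size gives $\sup|\partial_dG_\sigma|\le1$ for at least three quarters of the $\sigma$, once $q_0$ is large. For these $\sigma$ the density is nonnegative.

A Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ points. Greedy selection therefore gives a set $\Sigma$ of at least $e^{M/8}/2$ valid sign vectors with pairwise distances exceeding $M/4$.

*Step 3: Separation and information.* Given $x=i/q$, the perturbation changes the distribution function of $\Delta$ at $y$ by
$$\eta\sum_j\sigma_j\Psi_{j-i}(\omega y),\qquad \Psi_z(y)=E\,\psi(y+aB\,w\cdot z). \tag{B.1}$$
Here $\Psi_0=\psi$. Smoothness of the density of $w$ gives $|Ee^{\mathrm i\xi\cdot w}|\le C|\xi|^{-(D+1)}$. For $z\ne0$, it follows that
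$$|\widetilde\Psi_z(t)|=|t|^{D+1}|\widetilde\zeta(t)|\,|Ee^{\mathrm itaB\,w\cdot z}|\le C(aB|z|)^{-(D+1)}|\widetilde\zeta(t)|.$$
By Fourier inversion and Plancherel's identity, we can fix $B$ so large that
$$\sum_{z\in\mathbb Z^D\setminus\{0\}}\big(\|\Psi_z\|_\infty+\|\Psi_z'\|_{L^2}\big)\le\frac12. \tag{B.2}$$

Let $p_\sigma$ be the resilience probability under $\sigma$, and $p^\circ$ its value without the perturbation. Taking $y=0$ in (B.1) gives
$$\sigma_i\{p_\sigma(\nu_{i/q})-p^\circ(\nu_{i/q})\}\ge\eta/2.$$
Thus $\|p_\sigma-p_{\sigma'}\|_P\ge\eta/2$ for distinct $\sigma,\sigma'\in\Sigma$.

By (B.1) and (B.2), the change in the conditional density of $\Delta$ has squared $L^2$ norm at most $C\eta^2\omega$. It is supported in $[-1/8,3/16]$, where the unperturbed conditional density is at least one. The chi-squared divergence for one study is therefore at most $C\eta^2\omega$. For $K$ studies, the Kullback–Leibler divergence from the unperturbed model is at most
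$$CK\eta^2\omega=Cc_3^2K\omega^{1-2\beta}/M\le Cc_3^2M\le M/64,$$
if $c_3$ is small. The surrogate data of the new study carry no information about $\sigma$.

By Fano's inequality (Tsybakov, 2009), any guess of a uniformly chosen $\sigma\in\Sigma$ is wrong with probability at least
$$1-\frac{M/64+\log2}{M/8-\log2}\ge\frac12$$
for large $q_0$. An estimator defines a function of $\nu_{K+1}$, and if that function is at distance less than $\eta/4$ from $p_\sigma$, it identifies $\sigma$. Hence
$$R_\gamma(K,\infty)\ge c\eta\ge cq^{-\beta-D/2}\ge cK^{-\rho_D}. \tag{B.3}$$

*Step 4: Upper bound in finite dimension.* Suppose the dimension equals $D<\infty$ and $n=\infty$, so that $(\nu_k,\Delta_k)$ is observed. With $e_j$ and $\mathcal L_j$ as in Step 1,
$$\langle f,\nu\rangle=c(f)+\sum_j\mathcal L_j(f)\,x_j(\nu),\qquad x_j(\nu)=\langle e_j,\nu\rangle.$$
Here $c(f)$ does not depend on $\nu$, $|\mathcal L_j(f)|\le2\|f\|$, and $x(\nu)$ lies in a fixed cube.

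Let $l^*$ be the least integer with $2^{\beta l^*}\ge\sqrt K$. Put $\psi_0=\chi$ and $\psi_l=\chi_{2^l}-\chi_{2^{l-1}}$ for $l\ge1$. Define
$$r_l(x)=E\,\psi_l\Big\{\delta+c(f)+\sum_j\mathcal L_j(f)x_j\Big\}.$$
By Assumption 3, $r_l$ is the regression function of $\psi_l(\Delta)$ on $x$. By (A.1), $\sum_{l\le l^*}r_l$ is within $LK^{-1/2}$ of $p$.

The response $\psi_l(\Delta)$ is bounded. Its conditional variance is at most $C2^{-l}$, because $\Delta$ has a bounded conditional density. For $l\ge1$, the transform $\widetilde\psi_l$ is supported on $2^{l-1}\le|t|\le2^{l+1}$ and bounded by $1/|t|$. Assumption 4 then shows that $r_l$ is a mixture of functions $\cos(\xi\cdot x+\vartheta)$ with $|\xi|\le C2^l$ and total weight at most $v_l:=C2^{-\beta l}$. In particular, $|r_l|\le v_l$, and this bound also holds for $l=0$.

Let $\widehat r_l$ be the least squares fit over a finite set $\mathcal N$ of functions bounded by $Cv_l$. The excess squared loss of $r\in\mathcal N$ has mean $\|r-r_l\|_P^2$. It is bounded by $Cv_l\le C2^{-l}$ and has variance at most $C2^{-l}\|r-r_l\|_P^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-u}$ every empirical excess loss is within
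$$\tfrac12\|r-r_l\|_P^2+C2^{-l}\{\log(2|\mathcal N|)+u\}/K$$
of its mean. Consequently,
$$E\|\widehat r_l-r_l\|_P^2\le3\min_{r\in\mathcal N}\|r-r_l\|_P^2+C2^{-l}\,\frac{\log(2|\mathcal N|)}K. \tag{B.4}$$
We use two choices of $\mathcal N$.

*Low frequencies: $2^l\le K^{1/(2D+2\beta-1)}$.* The directional derivatives of $r_l$ of order $j$ are bounded by $C(C2^l)^j$. By Taylor's theorem, a polynomial of degree $C(2^l+\log K)$ approximates $r_l$ to within $1/K$ on the cube. Since $v_l\ge cK^{-1/2}$, this polynomial is bounded by $Cv_l$.

Let $\mathcal N$ be a $1/K$-net, in supremum norm, of the polynomials of that degree with that bound. A volume argument gives $\log|\mathcal N|\le C2^{lD}(\log K)^{D+1}$. The right side of (B.4) is then at most
$$C2^{l(D-1)}K^{-1}(\log K)^{D+1}\le CK^{-2\rho_D}(\log K)^{D+1}.$$

*High frequencies: $2^l>K^{1/(2D+2\beta-1)}$.* Discretize $(\xi,\vartheta)$ with mesh $1/K$. Let $\mathcal N$ consist of all averages of $s$ functions, each equal to zero or to $v_l\cos(\xi\cdot x+\vartheta)$ for a grid point. Then $\log|\mathcal N|\le Cs\log K$.

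Sampling the $s$ terms independently from the mixture shows that the minimum in (B.4) is at most $C(v_l^2/s+K^{-2})$. This is Maurey's argument, as used by Barron (1993). With $s=\lceil2^{l(1/2-\beta)}\sqrt K\rceil$, the right side of (B.4) is at most
$$C\big(2^{-l(\beta+1/2)}K^{-1/2}+K^{-1}\big)\log K\le CK^{-2\rho_D}\log K.$$

Adding the root mean squared errors over the $O(\log K)$ levels gives
$$R(K,\infty)\le CK^{-\rho_D}(\log K)^{(D+3)/2}. \tag{B.5}$$

*Step 5: Lower bound for study size.* We adapt the moment matching method for binomial mixtures to Assumption 4. Take $f=0$, the same surrogate distribution in all arms, and $Y\sim\text{Bernoulli}(1/2+g\delta)$ independent of $S$. Overlap holds and there is no confounding.

Let $r=\min(n,\lceil\log K\rceil)$ and $\Omega=6\sqrt{nr}$. Choose an infinitely differentiable $\zeta_1$ supported in $(-1/2,1/2)$ with $\zeta_1(0)=1$, and put
$$G(y)=\binom{2r}{r}^{-1}\sum_{j=-r}^r(-1)^j\binom{2r}{r+j}\zeta_1(\Omega y-j).$$
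Then $G(0)=1$, $|G'|\le C\Omega$, and $G$ is supported in $[-1/4,1/4]$. Also,
$$|\widetilde G(t)|=\Omega^{-1}|\widetilde\zeta_1(t/\Omega)|\,Q(t/\Omega),\qquad Q(\tau)=\binom{2r}{r}^{-1}(2-2\cos\tau)^r.$$
The function $Q$ is nonnegative and has mean one over each period, while $\widetilde\zeta_1$ decays rapidly. Hence $\int(1+|t|)^\beta|\widetilde G(t)|\,dt\le C\Omega^\beta$, uniformly in $r$. For $\eta=c\Omega^{-\beta}$ with $c$ small, both $\pi_0$ and $\pi_0+\eta G'$ are densities for $\delta$ that satisfy Assumption 4. Their resilience probabilities differ by $\eta$.

Only the $n$ treated outcomes in a study are informative. For any function $\phi$ of them with $|\phi|\le1$, let $\Phi(y)=E(\phi\mid\delta=y)$, a polynomial of degree at most $n$. Put $v=1/4-y^2$. Differentiating the product likelihood gives
$$\Phi^{(s)}(y)=s!\,E\Big\{\phi\sum_{|I|=s}\prod_{i\in I}\frac{Y_i-1/2-y}{v}\ \Big|\ \delta=y\Big\}.$$
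The products are orthogonal. For $|y|\le1/4$, it follows that
$$|\Phi^{(s)}(y)|\le s!\binom ns^{1/2}v^{-s/2}\le(6sn)^{s/2}.$$

After a change of variables, $\int G'\Phi$ is $\pm\binom{2r}{r}^{-1}$ times the integral of $\zeta_1'$ against a $2r$th difference of $\Phi$ with step $1/\Omega$. Therefore
$$\Big|\int G'\Phi\Big|\le C\Omega^{-2r}\sup_{|y|\le1/4}|\Phi^{(2r)}(y)|.$$
This is zero if $r=n$. Otherwise $r\ge\log K$, and it is at most $C(12rn/\Omega^2)^r=C3^{-r}\le C/K$.

The total variation distance between the two distributions of all $K$ studies is thus at most $C\eta\le1/2$. Le Cam's two-point argument gives
$$R_0(K,n)\ge c\eta\ge c\,h_{K,n}^\beta. \tag{B.6}$$

*Step 6: Conclusion.* Theorem 2(b) follows from (B.3) and (B.5).

For Theorem 2(a), overlap and the absence of confounding make
$$\int\mu_{k1}\,dF_{K+1,1}-\int\mu_{k0}\,dF_{K+1,0}=\delta_k+\langle f_k,\nu_{K+1}\rangle$$
observable when $n=\infty$. Given $\nu_{K+1}$, the fraction of these $K$ values that are negative is a binomial proportion with mean $p(\nu_{K+1})$. Its error is at most $\frac12K^{-1/2}$. For the lower bound, use the two densities of Step 5 with $r=1$, $\Omega=6$ and $\eta=cK^{-1/2}$. Their chi-squared divergence is at most $C\eta^2$, so the two-point argument applies even when every $\delta_k$ is observed.

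For Theorem 3, note that samples of any size can be simulated when $n=\infty$. The upper bound for all $n\le\infty$ therefore follows from Theorem 1, and $R_\gamma(K,n)\ge R_\gamma(K,\infty)$. Since the class is infinite-dimensional, (B.3) holds for every finite $D$. Choose $D$ with $\rho_D\le1/4+\epsilon$, and combine this with (B.6) and $R_\gamma\ge R_0$. $\square$
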